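# Output-Code Boosting under Label Noise: Exact Error Limits for Many Classes and the Advantage of Unbalanced Codes

Claude

*Autonomous unpublished manuscript*

**Abstract** Output-code boosting learns $k$ classes from $T$ binary classifiers, and smoothing its weights is meant to protect it from wrong labels. We determine how much protection is possible. We assume that a fraction $\eta$ of the labels is corrupted arbitrarily, that the binary learner is a black box recovering a fraction $\gamma$ of the correlation achieved by the clean target, and that $k\to\infty$ at a fixed rate $R=(\ln k)/T$. Let $a$ be the correlation at which a binary symmetric channel has capacity $R$. For balanced codes, the optimal worst-case expected error is exactly $\min\{1,\eta\gamma/(\gamma-a)\}$ if $a<\gamma$, and $1$ otherwise. A smoothed booster attains it without knowing $\eta$. We then show that balanced codes are not optimal. As $R\to0$, a code from which classes drop out at unpredictable times multiplies the excess error by $(2+\sqrt{1-\gamma^2})/3$. This factor is optimal among codes with i.i.d. codewords, and no code, even an adaptive one, has a factor below $2/3$. For $\gamma=1$ the optimal factor over all codes is therefore exactly $2/3$.

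**Keywords** Boosting · Smoothing · Output codes · Label noise · Multi-class learning

## 1 Introduction

An output code reduces a multi-class problem to binary problems by repeatedly splitting the classes into two groups (Dietterich and Bakiri 1995). AdaBoost.OC interleaves these splits with boosting (Schapire 1997). Jin and Zhang (2007) raised two concerns about combining codes with boosting. Mislabeled examples can take over the weights, and an uneven split, such as nine classes against one, can distort them. Their algorithm, MSmoothBoost, bounds the contribution of each example and performed well with a random code. Its error bounds, however, involve quantities observed during the run rather than the noise rate.

Two basic questions lie behind that work. What is the smallest error that any weighting scheme can guarantee with $T$ binary classifiers when a fraction $\eta$ of the labels is wrong? And is the balanced random code the right code for this purpose?

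We study both questions for a black-box weak agnostic learner with parameter $\gamma$, in the limit of many classes at rate $R=(\ln k)/T$.

For balanced codes we find the entire trade-off. The noise is amplified by exactly $\gamma/(\gamma-a)$, until the error reaches $1$, where $a$ is the correlation of a binary symmetric channel of capacity $R$. The lower bound covers every choice of weights, every decoder, and adaptively chosen splits.

The answer to the second question is no. Jin and Zhang treated uneven splits as a source of artifacts, but under noise they are a resource. At low rates, a code that gradually moves classes to the negative group, in a secret random order, reduces the excess error by the factor

$$\kappa(\gamma)=\frac{2+\sqrt{1-\gamma^2}}{3}.$$

We prove that this factor is optimal among codes with i.i.d. codewords, and among all codes when $\gamma=1$. In the latter case, with $k\to\infty$ and then $\varepsilon\to0$, the optimal number of binary classifiers for expected error $\eta+\varepsilon$ is

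$$\left(\tfrac89+o(1)\right)(\eta/\varepsilon)^2\ln k ,$$

and balanced codes need $9/4$ times as many.

Section 2 discusses earlier work. Section 3 gives the model, the smoothed algorithm and the result for balanced codes. Section 4 treats unbalanced codes, and Sect. 5 concludes. The proofs are in the appendices.

## 2 Related Work

Most analyses of output codes are of two kinds. The first bounds the multi-class training error by the binary errors or losses (Schapire 1997; Guruswami and Sahai 1999; Allwein et al. 2000; Jin and Zhang 2007). The second bounds multi-class regret by binary regret against the Bayes classifier (Langford and Beygelzimer 2005; Beygelzimer et al. 2009). More recently, Kumoi et al. (2026) studied the reliability function of output codes with noisy binary classifiers, and Prairie and Tan (2026) applied list decoding to binary boosting.

The closest work on noise is agnostic boosting. Our assumption on the weak learner is that of Kalai and Kanade (2009); see also Feldman (2010) and, for recent sample bounds, da Cunha et al. (2026). Raman and Tewari (2022), building on Brukhim et al. (2020), boost multi-class agnostic learners. We know of no earlier determination of the trade-off between code length and noise, or of the best code under noise.

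Several of our tools come from elsewhere. Bounded weights that compare a cumulative margin with a straight line are due to Servedio (2003). Building a short list that contains the label whenever the target is right, and then choosing from it, follows Cohen et al. (2025). Our selection stage adapts the regret argument and simplex projection of Brukhim et al. and of Raman and Tewari to random binary codes. The list-size and decoding bounds are in the style of Elias (1957) and Arimoto (1973). Adversarial weak learners built from random hypotheses appear in Freund (1995) and Karbasi and Larsen (2024). Secret biased codes are used against a different adversary in fingerprinting (Tardos 2008).

## 3 A Smoothed Boosting Algorithm for Balanced Codes

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal X$ finite and $|\mathcal Y|=k$. An unknown target $c:\mathcal X\to\mathcal Y$ satisfies $P(c(x)\ne y)\le\eta$, where $0<\eta<1$. An example is *clean* if $y=c(x)$ and *noisy* otherwise. The error of a classifier $H$ is $\mathrm{err}(H)=P(H(x)\neq y)$.

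In round $t$ the booster submits a coding function $f_t:\mathcal Y\to\{-1,1\}$ and a signed weighting $g_t:\mathcal X\times\mathcal Y\to\mathbb R$. The weak learner returns $h_t:\mathcal X\to\{-1,1\}$ with

$$\mathbb E_P[g_t(x,y)h_t(x)]\ \ge\ \gamma\,\mathbb E_P[g_t(x,y)f_t(c(x))], \tag{1}$$

where $0<\gamma\le1$ is known. Apart from (1), the weak learner is adversarial. It may know $P$, $c$ and all calls so far, but not the booster's future coin tosses. Condition (1) is an agnostic assumption, stronger than the usual one for clean data. For example, exact error minimization over $\{f_t\circ c':c'\in\mathcal C\}$ satisfies it with $\gamma=1$ for every $c\in\mathcal C$.

Our algorithms use only weightings of the form $g_t=D_t(x,y)f_t(y)$ with $D_t\ge0$, as AdaBoost.OC does. Their bounds apply to the training error as well, by taking $P$ to be the empirical distribution. Our lower bounds allow arbitrary $g_t$ and arbitrary randomized classifiers. They also let the booster draw any number $m$ of examples, provided that $m$ does not depend on $|\mathcal X|$.

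The algorithm has two stages. The first, *Cover* (Fig. 1), finds a short list of labels for each instance. MSmoothBoost lowers the weight of an example that is badly misclassified. Cover only caps that weight, and it permanently retires any example whose label has collected enough votes to be listed. Retirement limits the credit that the weak learner can earn by fitting a wrong label.

> **Given:** a number of rounds $n$ and a level $a\in(0,\gamma)$. Set $\beta=\sqrt{2(\ln 2)/n}$ and $S_0(x,l)=0$.
>
> For $t=1,\dots,n$:
> 1. Set $w_t(x,y)=0$ if $\max_{i<t}S_i(x,y)\ge an$. Otherwise set
> $$w_t(x,y)=\big(1+\exp\{\beta(S_{t-1}(x,y)-\gamma(t-1))\}\big)^{-1}.$$
> 2. Draw $f_t$ uniformly at random and obtain $h_t$ for $g_t(x,y)=w_t(x,y)f_t(y)$.
> 3. Set $S_t(x,l)=S_{t-1}(x,l)+f_t(l)h_t(x)$.
>
> **Output:** $L(x)=\{l:\max_{t\le n}S_t(x,l)\ge an\}$.

**Fig. 1** The Cover stage

The second stage, *Select* (Fig. 2), chooses from the list. Since lists are short, it needs only a vanishing fraction of the rounds.

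> **Given:** lists $L(x)$ and a number of rounds $n'$. Let $q_1(\cdot|x)$ be uniform on $L(x)$, and let $\omega(x)=\frac\gamma3\sqrt{8\ln|L(x)|/n'}$.
>
> For $t=1,\dots,n'$:
> 1. Draw $f_t$ uniformly at random and obtain $h_t$ for
> $$g_t(x,y)=\tfrac12\mathbf 1\{y\in L(x)\}\Big(f_t(y)-\sum_lq_t(l|x)f_t(l)\Big).$$
> 2. Set $v_t(l|x)=f_t(l)h_t(x)/\gamma$, and let $l_t(x)$ maximize $q_t(\cdot|x)$.
> 3. Set $q_{t+1}(l|x)\propto q_t(l|x)\exp\{\omega(x)(v_t(l|x)-\mathbf 1\{l=l_t(x)\})\}$.
>
> **Output:** predict $l\in L(x)$ with probability $\pi(l|x)=(\bar v(l|x)-b(x))_+$. Here $\bar v$ is the average of the $v_t$, and $b(x)$ makes the probabilities sum to one. If $L(x)$ is empty, predict arbitrarily.

**Fig. 2** The Select stage

### 3.1 Bounds for the Error

Let

$$C(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)$$

be the capacity, in nats, of a binary symmetric channel with crossover probability $(1-a)/2$.

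**Theorem 1** *Let $0<a<\gamma$ and $nC(a)\ge\ln k$. Under (1), $n$ rounds of Cover followed by $n'$ rounds of Select give*

$$\mathbb E\,\mathrm{err}(H)\le\frac{\eta\gamma}{\gamma-a}+\frac{3}{(\gamma-a)\sqrt n}+\frac3\gamma\sqrt{\frac{\ln(n+3)}{2n'}}.$$

*If (1) holds only up to an additive error $\alpha$, the bound increases by $\alpha/(\gamma-a)+2\alpha/\gamma$.*

Neither stage uses $\eta$, so no parameter has to be tuned to the noise level.

To state optimality, write $\mu_t=\frac1k\sum_lf_t(l)$ and call $(f_1(l),\dots,f_T(l))$ the codeword of class $l$. We consider three families of boosters:

- *balanced* boosters choose their coding functions in any way, subject to $|\mu_t|\le k^{-1/3}$;
- *i.i.d.* boosters draw the codewords independently from an arbitrary distribution on $\{-1,1\}^T$, using only their own coins;
- *all* boosters, with no restriction on the coding functions.

For each family, take the smallest worst-case expected error attainable with $T=\lceil(\ln k)/R\rceil$ calls, and let $k\to\infty$. Denote the results by $\mathcal E_{\rm bal}(R)$, $\mathcal E_{\rm iid}(R)$ and $\mathcal E_{\rm all}(R)$. Every statement about them holds for both the upper and the lower limit in $k$.

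**Theorem 2** *Let $R=C(a)$ with $0<a<1$. Then*

$$\mathcal E_{\rm bal}(R)=\begin{cases}\min\{1,\ \eta\gamma/(\gamma-a)\},&a<\gamma,\\ 1,&a\ge\gamma.\end{cases}$$

Equivalently, to reach error $\eta+\varepsilon<1$, a balanced code needs length

$$(1+o(1))\,\frac{\ln k}{C\big(\gamma\varepsilon/(\eta+\varepsilon)\big)}.$$

The formula has a simple interpretation. The weak learner can hide clean examples of mass $\varepsilon$ among the noisy ones. On that pool it owes only the edge $\gamma\varepsilon/(\eta+\varepsilon)$, and a label can be recovered only when the corresponding channel has carried $\ln k$ nats.

## 4 Unbalanced Codes

Since $C(a)\sim a^2/2$, Theorem 2 gives

$$\mathcal E_{\rm bal}(R)-\eta\ \sim\ \eta\sqrt{2R}/\gamma\qquad(R\to0). \tag{2}$$

We now improve on (2).

### 4.1 The Dropout Code

Every class starts out *active*. At a random time it drops out, and from then on it stays in the negative group. This has two effects. First, the weak learner must decide how many clean examples of a class to hide without knowing how long the class will stay active. Second, as the splits become uneven, the target's bit on a noisy example becomes more predictable, so each round says more about the remaining classes.

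Suppose that a fraction $\varphi$ of the classes is active and each active class is positive with probability $p$. The number of such rounds that are worth one balanced round, for the best $p$, turns out to be

$$\tau(\varphi)=\inf_{0<p<1}\frac{1-\gamma^2(1-2p\varphi)^2}{4p(1-p)}. \tag{3}$$

Put $\cos A=\gamma$ and $\cos B=\gamma(1-2\varphi)$, with $A,B\in[0,\pi]$. The fraction in (3) equals

$$\gamma^2\varphi^2+\frac{\sin^2A}{4p}+\frac{\sin^2B}{4(1-p)}. \tag{4}$$

Hence

$$\tau(\varphi)=\tfrac14\big[(\cos A-\cos B)^2+(\sin A+\sin B)^2\big]=\sin^2\tfrac{A+B}2 .$$

As $\varphi$ goes from $0$ to $1$, the angle $B$ goes from $A$ to $\pi-A$. So $\tau$ is continuous and increasing, $\tau(1)=1$, and

$$\int_0^1\!\sqrt{\tau(\varphi)}\,d\varphi=\int_A^{\pi-A}\frac{\sin\frac{A+B}2\,\sin B}{2\cos A}\,dB=\frac{2+\sin A}{3}=\kappa(\gamma). \tag{5}$$

Fix a small $\delta>0$ and a number of rounds $n$. Define $1=\varphi_1>\dots>\varphi_{n+1}=0$ by

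$$\int_{\varphi_{t+1}}^{\varphi_t}(\sqrt{\tau(\varphi)}+\delta)\,d\varphi=\frac{\kappa+\delta}{n}.$$

With $B_t$ the angle belonging to $\varphi_t$, set

$$d_t=\varphi_t-\varphi_{t+1},\qquad p_t=\frac{\sin A+\delta}{\sin A+\sin B_t+2\delta},\qquad m_t=2p_t-1,\qquad\bar\mu_t=2p_t\varphi_t-1,$$

$$\Gamma=\frac{\sqrt{2n\ln k}}{\kappa+\delta},\qquad\beta_t=\frac{\Gamma d_t}{1-m_t^2},\qquad \iota_t(b,h)=\ln\big(1+\beta_t(b-m_t)(h-\gamma\bar\mu_t)\big).$$

The score $\iota_t$ is well defined when $(\ln k)/n$ is small. Centering by $m_t$ corrects for the unequal group sizes. The procedure is given in Fig. 3.

> **Given:** lists $L_1(x)$ from Cover. All classes are active, and $X_0(x,l)=0$.
>
> For $t=1,\dots,n$:
> 1. Set $w_t(x,y)=1/\varphi_t$ if $y$ is active, $y\notin L_1(x)$ and $\max_{i<t}X_i(x,y)<\ln k$. Otherwise set $w_t(x,y)=0$.
> 2. For each active $l$ independently, set $f_t(l)=1$ with probability $p_t$. Set all other values of $f_t$ to $-1$.
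> 3. Obtain $h_t$ for $g_t(x,y)=\frac12w_t(x,y)\big(\iota_t(f_t(y),1)-\iota_t(f_t(y),-1)\big)$.
> 4. Set $X_t(x,l)=X_{t-1}(x,l)+\mathbf 1\{l\text{ active}\}\,\iota_t(f_t(l),h_t(x))$.
> 5. Let each active class drop out independently with probability $d_t/\varphi_t$.
>
> **Output:** $L(x)=L_1(x)\cup\{l:\max_{t\le n}X_t(x,l)\ge\ln k\}$.

**Fig. 3** The Dropout stage

Running Cover briefly, then Dropout, then Select gives an i.i.d. booster that does not use $\eta$. It proves the following bound.

**Theorem 3** *For $0<\gamma\le1$ and $0<\eta<1$, as $R\to0$,*

$$\mathcal E_{\rm iid}(R)-\eta\le(\kappa(\gamma)+o(1))\,\eta\sqrt{2R}/\gamma .$$

### 4.2 Optimality

**Theorem 4** *Let $0<\sigma\le1-\eta$ satisfy $\gamma^2\sigma^2<2R(1-\sigma)$. Then*

$$\mathcal E_{\rm all}(R)\ge\eta\left(1+\tfrac23\sigma\right)\qquad\text{and}\qquad\mathcal E_{\rm iid}(R)\ge\eta\left(1+\kappa(\gamma)\sigma\right).$$

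As $R\to0$ we may take $\sigma\sim\sqrt{2R}/\gamma$. Since $\kappa(1)=2/3$, Theorems 3 and 4 give

$$\mathcal E_{\rm iid}(R)-\eta\sim\kappa(\gamma)\,\eta\sqrt{2R}/\gamma\quad\text{for every }\gamma,\qquad \mathcal E_{\rm all}(R)-\eta\sim\tfrac23\,\eta\sqrt{2R}\quad\text{for }\gamma=1.$$

Table 1 shows that the gain is small for weak base learners and large for strong ones.

**Table 1** The dropout code relative to the best balanced code, as $k\to\infty$ and then $R\to0$

| $\gamma$ | 0.2 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|
| Excess error at equal length, $\kappa$ | 0.993 | 0.933 | 0.867 | 0.667 |
| Length at equal error, $\kappa^2$ | 0.987 | 0.871 | 0.751 | 0.444 |

## 5 Conclusion

For a black-box weak agnostic learner and many classes, we have found the optimal expected error of balanced output codes at every rate, and a smoothed booster that attains it. At low rates, unbalanced codes do strictly better. We have found their optimal gain among i.i.d. codes for every $\gamma$, and among all codes for $\gamma=1$.

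Two cases remain open. For $\gamma<1$ and unrestricted codes, we have only placed the optimal factor between $2/3$ and $\kappa(\gamma)$. We have also not determined the optimal error of unbalanced codes at rates bounded away from zero.

## Appendix 1 Proof of Theorem 1

Expectations are over both the example and the run. For lists $L$, write $\mathrm{miss}(L)=\Pr[y=c(x),\ y\notin L(x)]$.

**Lemma 1** *Cover satisfies $\mathrm{miss}(L)\le(\eta a+\alpha+3/\sqrt n)/(\gamma-a)$.*

*Proof* Let $z_t=f_t(y)h_t(x)$. The weight $w_t$ is fixed before $f_t$ is drawn, and $\mathbb E_f[f(y)f(c(x))]=\mathbf 1\{y=c(x)\}$. So (1) gives

$$\mathbb E\sum_tw_t\big(z_t-\gamma\mathbf 1\{y=c(x)\}\big)\ge-\alpha n. \tag{6}$$

Fix an example and a run. Let $Y_t=S_t(x,y)-\gamma t$. Let $t^*$ be the first $t$ with $S_t(x,y)\ge an$, or $n$ if there is none. The function $\psi(u)=\beta^{-1}\ln(1+e^{-\beta u})$ satisfies $\psi(u)\ge\max(-u,0)$ and $\psi''\le\beta/4$. For $t\le t^*$ we have $w_t=-\psi'(Y_{t-1})$, so

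$$\psi(Y_t)\le\psi(Y_{t-1})-w_t(z_t-\gamma)+\beta/2.$$

Later weights vanish. Summing, with $\Delta=\sqrt{2n\ln2}$, we get

$$\sum_tw_t(z_t-\gamma)\le\Delta+\min(Y_{t^*},0).$$

The right side is always at most $\Delta$, and it is at most $\Delta-(\gamma-a)n$ when $y\notin L(x)$. For noisy examples we add $\gamma\sum_tw_t\le\gamma t^*$ to obtain

$$\sum_tw_tz_t\le\Delta+S_{t^*}(x,y)\le\Delta+an+1.$$

Substituting in (6) gives $(\gamma-a)n\cdot\mathrm{miss}(L)\le\alpha n+\Delta+\eta(an+1)$. Finally, $\Delta+1\le3\sqrt n$. □

**Lemma 2** *Suppose that $L(x)=\mathcal L(h_1(x),\dots,h_n(x))$, where the map $\mathcal L$ is determined by the booster's coins. Suppose that for each fixed $o\in\{-1,1\}^n$, the events $l\in\mathcal L(o)$ are independent and have probability at most $2/k$. Then Select gives*

$$\mathbb E\,\mathrm{err}(H)\le\eta+\mathrm{miss}(L)+\frac{2\alpha}\gamma+\frac3\gamma\sqrt{\frac{\ln(n+3)}{2n'}}.$$

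*Proof* Let $\ell=\max(1,\max_o|\mathcal L(o)|)$. Then $\mathbb E2^\ell\le\sum_o\mathbb E2^{|\mathcal L(o)|}\le2^ne^2$, so $\mathbb E\ell\le n+3$.

Fix $x$ with a nonempty list and suppress it in the notation. Step 3 is the exponential weights algorithm for the gains $r_t(l)=v_t(l)-\mathbf 1\{l=l_t\}$, which lie in an interval of length at most $3/\gamma$. Its regret bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) states that every distribution $u$ on $L$ satisfies

$$\frac1{n'}\sum_t\langle u-q_t,r_t\rangle\le\mathrm{reg}:=\frac3\gamma\sqrt{\frac{\ln\ell}{2n'}}.$$

Take $u$ uniform on the support of $\pi$, which has some size $j$. Then $\langle u,\bar v\rangle=b+1/j$ and $u(l_t)\le1/j$, so $\frac1{n'}\sum_t\langle u,r_t\rangle\ge b$. Hence, for $y\in L$,

$$\pi(y)\ge\bar v(y)-b\ge\frac1{n'}\sum_t\Big(v_t(y)-\langle q_t,v_t\rangle+\max_lq_t(l)\Big)-\mathrm{reg}.$$

Now $\mathbf 1\{y\in L\}(v_t(y)-\langle q_t,v_t\rangle)=2g_th_t/\gamma$. By (1) and the uniform choice of $f_t$, its expectation is at least

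$$\mathbb E\big[\mathbf 1\{y\in L\}\big(\mathbf 1\{y=c(x)\}-q_t(c(x))\big)\big]-2\alpha/\gamma.$$

Since $q_t(c(x))\le\max_lq_t(l)$, the expected accuracy is at least $\Pr[y=c(x)\in L(x)]-2\alpha/\gamma-\mathbb E\,\mathrm{reg}$. Jensen's inequality bounds $\mathbb E\,\mathrm{reg}$ as claimed. □

For fixed $o$, the sums $\sum_{i\le t}f_i(l)o_i$ in Cover are simple random walks, independent over $l$. By the maximal Chernoff bound, each reaches $an$ within $n$ steps with probability at most $e^{-nC(a)}\le1/k$. Lemmas 1 and 2 therefore prove Theorem 1. □

## Appendix 2 Proof of Theorem 2

For the upper bound we may assume $a<\gamma$. Apply Theorem 1 with $n'=\lceil\sqrt T\rceil$, $n=T-n'$ and level $C^{-1}((\ln k)/n)$, which tends to $a$. All the random coding functions are balanced with probability $1-o(1)$. Replacing any that are not changes the error by $o(1)$.

The lower bound rests on two lemmas, which we use again in Appendix 4. Fix $0<\eta'<\eta$ and write $F=(f_1,\dots,f_T)$. A *masking rule* consists of numbers $s_t(l)\in[0,1-\eta']$ and a set $G\subseteq\mathcal Y$. The numbers $s_t(l)$ depend only on $f_1,\dots,f_t$ and are nonincreasing in $t$. The set $G$ depends only on $F$. Let $W_l$ be the law of $T$ independent signs with means

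$$\gamma\big(s_t(l)f_t(l)+(1-s_t(l))\mu_t\big),\qquad t=1,\dots,T,$$

and define

$$\mathrm{dec}(F)=\frac1k\sum_{o\in\{-1,1\}^T}\max_{l\in G}W_l(o),\qquad D(F)=\frac1k\sum_{l\in G}\frac{\eta'}{1-s_T(l)}-\mathrm{dec}(F).$$

**Lemma 3** *The worst-case expected error of a booster is at least the minimum of $D(F)$ over the codes it can use. If the booster draws $F$ using only its own coins, this error is at least $\mathbb ED(F)$.*

*Proof* **The instance.** Let $\mathcal X=\{1,\dots,N\}$. For each $x$, independently draw uniform labels $y(x)$ and $z(x)$ and a uniform $U(x)\in[0,1]$. Let $P$ be uniform on the pairs $(x,y(x))$. Let $c(x)=z(x)$ if $U(x)\le\eta'$, and $c(x)=y(x)$ otherwise. Call $x$ *masked* in round $t$ if

$$U(x)\le\frac{\eta'}{1-s_t(y(x))}.$$

These thresholds lie in $[\eta',1]$ and are nonincreasing in $t$.

In round $t$ the weak learner draws $r$ independent imitations $c_1,\dots,c_r$ of the target. On an unmasked point, $c_j(x)=y(x)$. On a masked point, $c_j(x)$ is $y(x)$ with probability $s_t(y(x))$ and a fresh uniform label otherwise, independently over $x$. The $j$-th candidate is $x\mapsto f_t(c_j(x))\xi_j(x)$, where the $\xi_j(x)$ are fresh independent signs of mean $\gamma$.

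The learner returns the candidate with the largest correlation with $g_t$. If that candidate violates (1), it falls back on the better of $\pm f_t\circ c$, which satisfies (1). We analyze the ideal run in which the fallback is disabled.

**The fallback is rarely needed.** Condition on $y(\cdot)$, the booster's coins and sample, all earlier candidates, and the mask indicators through round $t$. This fixes $f_t$ and $g_t$. These data depend on $U$ only through the mask indicators, and not at all on $z$. So the values $U(x)$ at masked points are conditionally independent and uniform below their current thresholds. It follows that $c,c_1,\dots,c_r$ are conditionally i.i.d.

Let $Z$ and $Z_j$ be the correlations of $g_t$ with $f_t\circ c$ and $f_t\circ c_j$. The $j$-th candidate has correlation $\gamma Z_j+V_j$. Given $c_j$, the term $V_j$ is a linear combination of the independent centered variables $\xi_j(x)-\gamma$.

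Either $V_j\equiv0$, or $\gamma<1$ and $\mathbb EV_j^4\le4(\mathbb EV_j^2)^2/(1-\gamma^2)$. A nonzero centered variable satisfies $\Pr[V>0]\ge(\mathbb EV^2)^2/(4\mathbb EV^4)$, by $\mathbb EV_+=\mathbb E|V|/2$ and Hölder's inequality. In both cases $\Pr[V_j\ge0\mid c_j]\ge p_0$, for some $p_0>0$ depending only on $\gamma$.

Candidate $j$ satisfies (1) if $Z_j\ge Z$ and $V_j\ge0$. The variable $u=\Pr[Z_j\ge Z\mid Z]$ stochastically dominates the uniform distribution on $[0,1]$. So all candidates fail with probability at most $\mathbb E(1-p_0u)^r\le1/(p_0r)$. Given $\delta>0$, fix $r\ge T/(p_0\delta)$. The real and ideal runs then agree with probability at least $1-\delta$.

**Masked points are rarely decoded.** Generate all random variables attached to $x$ from a seed, with seeds i.i.d. over $x$. Fix the booster's coins and its $m$ sampled instances. A *record* lists a code $F$, the indices of the $T$ chosen candidates, and $m$ sample labels. There are at most $2^{kT}r^Tk^m$ records, a number independent of $N$.

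For a fixed record, the vector $o(x)$ of the $T$ answers at $x$ is a function of the seed of $x$. So is the indicator $M(x)$ that $y(x)\in G$ and $x$ is masked in round $T$. Note that $\mathbb EM(x)=D(F)+\mathrm{dec}(F)$.

Let $H$ be the booster's output when it is fed these answers and the recorded labels. Given all the vectors $o(x)$, the classifier $H$ is fixed and the pairs $(y(x),M(x))$ are independent. The conditional probability that $M(x)=1$ and $H(x)=y(x)$ is at most

$$\chi(o(x))=\max_l\Pr[M(x)=1,\ y(x)=l\mid o(x)].$$

Given $y(x)=l$ and $M(x)=1$, the vector $o(x)$ has law $W_l$. Hence $\mathbb E\chi(o(x))\le\mathrm{dec}(F)$.

Apply Hoeffding's inequality to the averages of $M(x)$, of $\chi(o(x))$ and, conditionally, of $M(x)\mathbf 1\{H(x)=y(x)\}$. It gives $\mathrm{err}(H)\ge D(F)-3\delta$ except with probability $3e^{-2\delta^2N}$. For large $N$, this holds for all records at once, including the realized one, with probability at least $1-\delta$. The noise rate is also at most $\eta$ with probability at least $1-\delta$.

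By averaging, some choice of seeds gives a valid instance and weak learner with expected error at least $\mathbb ED(F)-6\delta$, where $F$ is the code of the ideal run. Let $\delta\to0$. □

**Lemma 4** *Let $\rho>0$. Suppose that $G$ is divided into $K$ groups, each with a law $Q$ such that $\sum_oW_l(o)^{1+\rho}Q(o)^{-\rho}\le e^{\rho I}$ for all $l$ in the group. Then*

$$\mathrm{dec}(F)\le K\exp\Big(-\frac{\rho}{1+\rho}(\ln k-I)\Big).$$

*Proof* Within one group, Jensen's inequality gives

$$\sum_o\max_lW_l(o)=\mathbb E_Q\max_l\frac{W_l}{Q}\le\Big(\sum_l\mathbb E_Q\Big(\frac{W_l}Q\Big)^{1+\rho}\Big)^{1/(1+\rho)}\le(ke^{\rho I})^{1/(1+\rho)}.$$

Divide by $k$ and add over the groups. □

To finish Theorem 2, take $G=\mathcal Y$ and a constant $s_t(l)=s\le1-\eta'$ with $\gamma s<a$. Fix $b\in(\gamma s,a)$. For a balanced code and large $k$, all means of $W_l$ lie in $[-b,b]$. With $Q$ uniform, each coordinate contributes a factor of at most

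$$\tfrac12\big((1+b)^{1+\rho}+(1-b)^{1+\rho}\big)=\exp\big(\rho C(b)+O(\rho^2)\big)$$

to the sum in Lemma 4. Since $C(b)<R$, a small fixed $\rho$ gives $\mathrm{dec}(F)\to0$ uniformly. Lemma 3 yields $\mathcal E_{\rm bal}(R)\ge\eta'/(1-s)$. Let $s\uparrow\min(a/\gamma,1-\eta')$ and then $\eta'\uparrow\eta$. □

## Appendix 3 Proof of Theorem 3

Fix $\delta\in(0,1)$, take $R$ sufficiently small in terms of $\delta$ and $\gamma$, and let $k\to\infty$. Run Cover for $\lfloor\delta T\rfloor$ rounds at level $a=\gamma\delta/(1+\delta)$. For small $R$ we have $\lfloor\delta T\rfloor C(a)\ge\ln k$. By Lemma 1,

$$\Pr[y\notin L_1(x)]\le(1+\delta)\eta+o(1). \tag{7}$$

Reserve $\lceil\sqrt T\rceil$ rounds for Select. Give the remaining $n=(1-\delta+o(1))T$ rounds to Dropout.

We have $d_t\le(\kappa+\delta)/(\delta n)$, and $1-m_t^2$ is bounded below in terms of $\delta$. Hence $\max_t\beta_t=O_\delta(\sqrt R)$. By (4) and the choice of $p_t$,

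$$\frac{1-\gamma^2\bar\mu_t^2}{1-m_t^2}\le\gamma^2\varphi_t^2+\Big(\frac{\sin A+\sin B_t}2+\delta\Big)^2\le\big(\sqrt{\tau(\varphi_t)}+\delta\big)^2.$$

By uniform continuity, $d_t(\sqrt{\tau(\varphi_t)}+\delta)=(1+o(1))(\kappa+\delta)/n$ uniformly in $t$. Therefore

$$\tfrac12\sum_t\beta_t^2(1-m_t^2)(1-\gamma^2\bar\mu_t^2)\le(1+o(1))\frac{\Gamma^2(\kappa+\delta)^2}{2n}=(1+o(1))\ln k. \tag{8}$$

Let $h_t^*=\xi_tf_t(c(x))$, where $\xi_t$ is an independent sign of mean $\gamma$. Every function of a sign is affine, so (1) implies

$$\mathbb E\sum_tw_t\,\iota_t(f_t(y),h_t(x))\ \ge\ \mathbb E\sum_tw_t\,\iota_t(f_t(y),h_t^*). \tag{9}$$

Fix an example. Let $J$ be the last round in which $y$ is active. Let $I_t$ indicate that $y\notin L_1(x)$ and $\max_{i<t}X_i(x,y)<\ln k$. Thus $w_t=I_t\mathbf 1\{J\ge t\}/\varphi_t$.

**The left side of (9).** Given $J\ge t$ and the history up to the answer $h_t$, the event $J=n$ has probability $\varphi_n/\varphi_t$. The left side therefore equals

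$$\mathbb E\Big[\frac{\mathbf 1\{J=n\}}{\varphi_n}\sum_tI_t\,\iota_t(f_t(y),h_t(x))\Big].$$

On $J=n$, the inner sum is zero if $y\in L_1(x)$. Otherwise it is the score stopped on reaching $\ln k$, which is at most $\ln k+1$. Since $J$ is independent of the Cover stage, (7) bounds the left side by $((1+\delta)\eta+o(1))\ln k$.

**The right side of (9).** Put $u=\beta_t(f_t(y)-m_t)(h_t^*-\gamma\bar\mu_t)$. Since $|u|\le4\beta_t$, for small $R$ we have $\ln(1+u)\ge u-(1+\delta)u^2/2$. Condition on the past and on the active set of round $t$, with $y$ active.

For a clean example, $\mathbb Eu=\gamma\beta_t(1-m_t^2)=\gamma\Gamma d_t$ and $\mathbb Eu^2\le4\beta_t\Gamma d_t$. For small $R$ its total contribution is thus at least $(1-\delta)\gamma\Gamma\sum_td_t\mathbb Ew_t$. By Step 5,

$$\sum_td_t\,\mathbb Ew_t=\sum_t\mathbb E\big[I_t\mathbf 1\{J=t\}\big]\ge\Pr[y\notin L(x)].$$

For a noisy example, $f_t(y)$ and $h_t^*$ are conditionally independent, so $\mathbb Eu=0$. For the quadratic term, use $w_t\le\mathbf 1\{J\ge t\}/\varphi_t$ and remove the conditioning. The sign $h_t^*$ is independent of $(J,f_t(y))$ and has mean $\gamma\bar\mu_t$. Hence

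$$\mathbb E[w_tu^2]\le\beta_t^2(1-m_t^2)(1-\gamma^2\bar\mu_t^2).$$

By (8), a noisy example contributes at least $-(1+\delta+o(1))\ln k$ in total.

**Combining the bounds.** Inequality (9) now gives $(1-\delta)\gamma\Gamma\,\mathrm{miss}(L)\le(2(1+\delta)\eta+o(1))\ln k$. That is,

$$\mathrm{miss}(L)\le\frac{(1+\delta)(\kappa+\delta)}{(1-\delta)^{3/2}}\cdot\frac{\eta\sqrt{2R}}\gamma+o(1).$$

For a fixed sequence of answers, $e^{X_t(x,l)}$ is a nonnegative martingale of mean one, so it reaches $k$ with probability at most $1/k$. Including $L_1$, each class is listed with probability at most $2/k$, independently of the others. Apply Lemma 2, and then let $R\to0$ and $\delta\to0$. □

## Appendix 4 Proof of Theorem 4

We first bound one coordinate of the sum in Lemma 4. Let $0<\rho\le1$, $0\le s\le\sigma$ and $\gamma|\mu|<1$. Let $W$ and $Q$ be laws of one sign, with means $\gamma(sb+(1-s)\mu)$ and $\gamma(sm+(1-s)\mu)$, where $b,m\in[-1,1]$. Both laws give each sign $\pm1$ probability at least $(1-s)(1\pm\gamma\mu)/2$.

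Between $W(o)$ and $Q(o)$, the second derivative of $w\mapsto w^{1+\rho}Q(o)^{-\rho}$ is at most $\rho(1+\rho)/\min(W(o),Q(o))$. The linear terms in Taylor's theorem cancel when we sum over $o$, so

$$\sum_{o=\pm1}W(o)^{1+\rho}Q(o)^{-\rho}\le\exp\Big(\frac{\rho(1+\rho)\gamma^2}{2(1-\sigma)}\cdot\frac{s^2(b-m)^2}{1-\gamma^2\mu^2}\Big). \tag{10}$$

**All codes.** Take $G=\mathcal Y$ and

$$J_t(l)=\sum_{i\le t}\frac{(f_i(l)-\mu_i)^2}{1-\gamma^2\mu_i^2},\qquad s_t(l)=\sigma\Big(1-\frac{J_t(l)}{3T}\Big)_+ .$$

Let $Q$ be the product law with means $\gamma\mu_t$, which corresponds to $m=\mu_t$ in (10). A constant coding function is counted as contributing zero to $J_t$; in such a round $W_l$ and $Q$ agree.

Since $s_t(l)$ is a nonincreasing function of $J_t(l)$,

$$\sum_ts_t(l)^2\big(J_t(l)-J_{t-1}(l)\big)\le\sigma^2\int_0^{3T}\Big(1-\frac j{3T}\Big)^2dj=\sigma^2T.$$

Lemma 4 therefore applies with one group and $I=(1+\rho)\gamma^2\sigma^2T/(2(1-\sigma))$. For small $\rho$ we have $I/T<R$, so $\mathrm{dec}(F)\to0$ uniformly in $F$.

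The average of $(f_t(l)-\mu_t)^2$ over $l$ is $1-\mu_t^2$. So the average of $J_T(l)$ is at most $T$, and the average of $s_T(l)$ is at least $2\sigma/3$. Since $1/(1-s)\ge1+s$, Lemma 3 gives $\mathcal E_{\rm all}(R)\ge\eta'(1+2\sigma/3)$. Let $\eta'\uparrow\eta$. This also proves the second claim for $\gamma=1$.

**I.i.d. codes with $\gamma<1$.** Let $(b_1,\dots,b_T)$ be a random codeword, and put $v_t=1-\gamma^2(\mathbb Eb_t)^2$. Fix an integer $n$. We first construct a rule that is cheap on average under a given weighting of the codewords.

**Lemma 5** *Let $\Lambda$ be a function of the codeword with $0\le\Lambda\le n$ and $\mathbb E\Lambda=1$. There are nonincreasing levels $\varphi_t\in\{1/n,2/n,\dots,1\}$, with $\varphi_t$ determined by $b_1,\dots,b_t$, and numbers $m_t(\varphi)\in[-1,1]$, such that*

$$\mathbb E\sqrt{\tau(\varphi_T)}\ge\kappa-\frac1n\qquad\text{and}\qquad\mathbb E[\Lambda\Theta]\le1,\quad\text{where}\quad\Theta=\frac1T\sum_t\frac{\tau(\varphi_t)\,(b_t-m_t(\varphi_t))^2}{v_t}.$$

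*Proof* Let $\Lambda_t=\mathbb E[\Lambda\mid b_1,\dots,b_t]$, so that $\Lambda_0=1$. Let $\varphi_t$ be the largest level not exceeding $1/\max_{0\le i\le t}\Lambda_i$. Doob's inequality gives $\Pr[\varphi_T<j/n]\le j/n$. Thus $\varphi_T$ stochastically dominates the uniform distribution on $\{0,1/n,\dots,(n-1)/n\}$. Since $\sqrt\tau$ is increasing with values in $[0,1]$, (5) gives the first claim.

Let $\nu$ be the law with density $\Lambda$, and put $m_t(\varphi)=\mathbb E_\nu[b_t\mid\varphi_t=\varphi]$, or $0$ if the level has no $\nu$-mass. Fix $t$. Let $e$ be a sign with $p:=\Pr[b_t=e]\le1/2$, and let $q(\varphi)=\nu(b_t=e\mid\varphi_t=\varphi)$. Because $\Lambda_t\varphi_t\le1$,

$$\mathbb E_\nu[\varphi_tq(\varphi_t)]=\mathbb E\big[\Lambda_t\varphi_t\mathbf 1\{b_t=e\}\big]\le p.$$

The function $V(u)=1-\gamma^2\max(1-2u,0)^2$ is concave and nondecreasing. By (3), $4q(1-q)\tau(\varphi)\le V(q\varphi)$ for all $q\in[0,1]$. The conditional variance of $b_t$ under $\nu$ at level $\varphi$ is $4q(\varphi)(1-q(\varphi))$. Jensen's inequality now gives

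$$\mathbb E_\nu\big[\tau(\varphi_t)(b_t-m_t(\varphi_t))^2\big]\le\mathbb E_\nu V\big(\varphi_tq(\varphi_t)\big)\le V(p)=v_t.$$

Divide by $v_t$ and average over $t$. □

Next we combine $n^2$ such rules into one that is cheap for most codewords. Each cost $\Theta$ lies in $[0,\Theta_0]$, where $\Theta_0=4/(1-\gamma^2)$. Let $\psi(z)=n\ln(1+e^{z/n})$.

Having chosen rules $1,\dots,i$, put $Z_i=\sum_{j\le i}(\Theta^j-1)$ and $w=\psi'(Z_i)\in(0,1)$. Choose rule $i+1$ by Lemma 5, with $\Lambda=w/\mathbb Ew$ if $\mathbb Ew\ge1/n$ and with $\Lambda=1$ otherwise. In both cases $\mathbb E[w(\Theta^{i+1}-1)]\le\Theta_0/n$. Since $\psi''\le1/(4n)$,

$$\mathbb E\psi(Z_{i+1})\le\mathbb E\psi(Z_i)+(\Theta_0+\Theta_0^2/8)/n.$$

Because $\psi(z)\ge z_+$, the average $\bar\Theta$ of the $n^2$ costs satisfies

$$\mathbb E(\bar\Theta-1)_+\le(\ln2+\Theta_0+\Theta_0^2/8)/n.$$

Given $\delta>0$, fix $n\ge1/\delta$, depending only on $\delta$ and $\gamma$, so that $\Pr[\bar\Theta>1+\delta]\le\delta$.

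Let $G$ consist of the classes whose codewords have $\bar\Theta\le1+\delta$. Evaluating the rules on the codeword of class $l$, define $s_t(l)$ and $\tilde m_t(l)\in[-1,1]$ by

$$s_t(l)=\frac\sigma{n^2}\sum_j\sqrt{\tau(\varphi_t^j)},\qquad s_t(l)\,\tilde m_t(l)=\frac\sigma{n^2}\sum_j\sqrt{\tau(\varphi_t^j)}\;m_t^j(\varphi_t^j).$$

The numbers $s_t(l)$ and the set $G$ form a masking rule. Convexity of the square gives, for $l\in G$,

$$\sum_t\frac{s_t(l)^2\big(f_t(l)-\tilde m_t(l)\big)^2}{v_t}\le\sigma^2T\bar\Theta\le(1+\delta)\sigma^2T.$$

Group the classes by their $n^2$ sequences of levels. Each sequence is monotone, so there are at most $(T+1)^{n^3}$ groups. Within a group, $s_t$ and $\tilde m_t$ do not depend on the class. Give the group the product law $Q$ with means $\gamma(s_t\tilde m_t+(1-s_t)\mu_t)$.

By Hoeffding's inequality, with probability $1-o(1)$ we have $|\mu_t-\mathbb Eb_t|\le k^{-1/3}$ for all $t$. On that event $1-\gamma^2\mu_t^2=(1+o(1))v_t$. By (10), Lemma 4 then applies with

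$$\frac IT=(1+o(1))\frac{(1+\rho)(1+\delta)\gamma^2\sigma^2}{2(1-\sigma)}.$$

For small $\rho$ and $\delta$, the limit of the right side is below $R$. The number of groups is polynomial in $T$ and $\mathrm{dec}(F)\le1$ always, so $\mathbb E\,\mathrm{dec}(F)\to0$. Lemma 3 now yields

$$\mathcal E_{\rm iid}(R)\ge\eta'\big(1-\delta+\sigma(\kappa-2\delta)\big).$$

Let $\delta\to0$ and $\eta'\uparrow\eta$. □
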